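# A Sharp Eccentricity Threshold for Curvature Corrected Navigation with Ellipsoidal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a quadratic potential and finitely many disjoint ellipsoidal obstacles, the curvature corrected dynamics of Kumar, Paternain and Ribeiro pull an agent toward its goal and push it away from the obstacle centers. The correction was designed to remove every limit on eccentricity. This paper determines how much eccentricity it actually tolerates. In every dimension $n\ge2$ the answer is an axis ratio of $1+\sqrt2$. At or below this value, every world is navigated from all initial positions outside a set of dimension at most one, once the tuning parameter is large. Above it, there are worlds in which no agent starting outside a small ball reaches the goal, although the uncorrected gradient succeeds. If the centers are known only up to a relative error $\eta$, the exact threshold is $(\sqrt2+\sqrt{1-\eta})/\sqrt{1+\eta}$. We also show that two obstacles of any eccentricity are always navigated, while three can trap the agent whenever $n\ge3$.

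*Keywords:* Navigation functions; Obstacle avoidance; Almost global convergence; Singular perturbations.

## 1 Introduction

A reactive navigation law is most useful when it can be certified from the shapes of the obstacles alone, since their number and placement are rarely known in advance. In this paper we find the exact bound on eccentricity under which the curvature corrected law of Kumar, Paternain and Ribeiro (2022) has such a certificate.

The model for such results is the theorem of Koditschek and Rimon (1990), whose artificial potential can be tuned to navigate every world of disjoint balls. Star shaped obstacles can be reduced to balls by a diffeomorphism (Rimon and Koditschek, 1992). Without one, a flat obstacle may create a local minimum, and the available guarantees compare the curvature of each obstacle with its position relative to the target (Filippidis and Kyriakopoulos, 2012; Paternain, Koditschek and Ribeiro, 2018). Other laws treat flat obstacles by modulating the velocity around an interior reference point (Huber, Billard and Slotine, 2019) or by hybrid switching (Berkane, Bisoffi and Dimarogonas, 2022).

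Kumar, Paternain and Ribeiro instead multiply each gradient in the Rimon–Koditschek field by the corresponding inverse Hessian. Their Theorem 1 asserts almost global convergence for arbitrary eccentricity. The correction does carry the agent around each single obstacle. However, the agent may leave an obstacle farther from the target than it arrived, and such detours can form a cycle. Berkane et al. (2022) note this danger for their own controller and exclude it by a separation assumption. We assume no separation beyond disjointness and ask: *up to what eccentricity does the correction work in every world?*

We show that the largest admissible axis ratio is $1+\sqrt2$. In particular, the assertion for arbitrary eccentricity is false. Since the law relies on estimated centers, we also find the exact tradeoff between eccentricity and estimation error. We know of no earlier sharp condition for these dynamics.

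Convergence is proved by comparing the points where the agent meets and leaves an obstacle, as in the bug algorithms of Lumelsky and Stepanov (1987). Sharpness is the harder part. Just above the threshold an obstacle lifts the agent only slightly, while keeping the obstacles disjoint seems to cost a definite drop. We remove this cost by filling the gaps between obstacles with smaller ones, on many scales.

Section 2 sets up the problem and Section 3 states the results. Section 4 proves the threshold theorem, Section 5 treats worlds with few obstacles, and Section 6 concludes. Three technical proofs are deferred to the appendices.

## 2 Potential, Obstacles, & Pivots

Let $n\ge2$ and let the workspace $\mathcal X\subset\mathbb R^n$ be compact and convex. We place the target at $x^*=0\in\operatorname{int}\mathcal X$ and take $f_0(x)=\frac12x^\top Qx$ with $Q\succ0$. The obstacles are

$$\mathcal O_i=\{\beta_i\le0\},\qquad \beta_i(x)=\tfrac12(x-x_i)^\top A_i(x-x_i)-\tfrac12r_i^2,\qquad i=1,\dots,m,$$

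with $A_i\succ0$ and $r_i>0$. The free space is $\mathcal F=\mathcal X\setminus\bigcup_i\mathcal O_i$. We write $|\cdot|$ for the Euclidean norm and $\|v\|_i=(v^\top A_iv)^{1/2}/r_i$ for the norm in which $\mathcal O_i$ is a unit ball. The *axis ratio* $\kappa_i=\operatorname{cond}(A_i)^{1/2}$ is the longest axis of $\mathcal O_i$ divided by the shortest.

Each obstacle carries a *pivot* $c_i$, the agent's fixed estimate of its center. Its *offset* is $\eta_i=\|c_i-x_i\|_i$. A *world* is a family of obstacles and pivots that satisfies the following.

**Assumption 1.** The obstacles are pairwise disjoint, lie in $\operatorname{int}\mathcal X$, and do not contain the target. Every offset satisfies $\eta_i<1$.

### 2.1 Navigation Functions

Put $\beta=\prod_i\beta_i$ and $\bar\beta_i=\prod_{j\ne i}\beta_j$. When $\mathcal X=\{\beta_0\ge0\}$ for a smooth concave $\beta_0$, the Rimon–Koditschek potential is $\varphi_k=f_0/(f_0^k+\beta_0\beta)^{1/k}$. Let $\ell_i$ be the longest semiaxis of $\mathcal O_i$. Paternain et al. (2018, Theorem 3) prove that if

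$$\operatorname{cond}(Q)\,\kappa_i^2<1+|x_i|/\ell_i\quad\text{for all } i, \tag{1}$$

then $\varphi_k$ is a navigation function for all large $k$. Its negative gradient flow then converges to the target from almost every point. We use this result only for comparison.

## 3 Limits of Curvature Corrected Navigation

### 3.1 Corrected Dynamics

We study

$$\dot x=-\beta(x)\,x+\frac{f_0(x)}{k}\sum_{i=1}^m\bar\beta_i(x)\,(x-c_i). \tag{2}$$

For $c_i=x_i$ this is the law of Kumar et al. (2022). We say that (2) *navigates* a world if, for all sufficiently large $k$, the set $\mathcal F$ is forward invariant and $x(t)\to0$ for every $x(0)\in\mathcal F$ outside a set of Hausdorff dimension at most one. Such a set has measure zero.

### 3.2 Convergence Guarantees and Their Sharpness

For $0\le\eta<1$ define

$$\kappa^*(\eta)=\frac{\sqrt2+\sqrt{1-\eta}}{\sqrt{1+\eta}},\qquad \lambda(\eta)=\sqrt{\frac{1-\eta}{1+\eta}}.$$

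The function $\kappa^*$ decreases from $1+\sqrt2$ to $1$. For $\kappa\ge1$,

$$\kappa\le\kappa^*(\eta)\iff\kappa-\kappa^{-1}\le2\lambda(\eta). \tag{3}$$

**Theorem 1.** *Fix $n\ge2$, the workspace and the potential.*

*(i) The dynamics (2) navigate every world in which $\kappa_i\le\kappa^*(\eta_i)$ for all $i$.*

*(ii) Let $0\le\eta<1$ and $\kappa>\kappa^*(\eta)$, and let $B\subset\operatorname{int}\mathcal X$ be a closed ball centered at the target. There is a world with obstacles in $\operatorname{int}B$, axis ratios at most $\kappa$ and offsets at most $\eta$, in which, for all sufficiently large $k$, no trajectory starting in $\mathcal X\setminus B$ converges to the target. This failure persists under small perturbations of the obstacles and pivots.*

**Theorem 2.** *The dynamics (2) navigate every world with at most two obstacles. For every $n\ge3$ there is a world with three obstacles and exact centers, and a nonempty open subset of $\mathcal F$, from which no trajectory converges to the target once $k$ is large.*

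The proof of Theorem 1 has four steps.

- For large $k$, a trajectory alternates between falling toward the target and sliding along an obstacle (Sections 4.1–4.3).
- Below the threshold, no slide ends farther from the target than it began (Section 4.4).
- A trap for the limiting motion is a trap for all large $k$ (Section 4.5).
- Above the threshold, ellipses can carry the agent sideways with no loss of height. We bend such a conveyor into a ring and steer every incoming agent onto it (Sections 4.6 and 4.7).

**Remark 1.** When $Q=I$, the world in Theorem 1(ii) can be chosen to satisfy (1). The correction can therefore destroy convergence where the uncorrected gradient is known to succeed.

**Remark 2.** The argument of Kumar et al. orders the obstacles using Voronoi cells whose borders are treated as hyperplanes. Bisectors of ellipsoids are in general curved, and our examples admit no such order. A generic choice of target does not help, because moving the target slightly amounts to a small translation of the obstacles.

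## 4 Proof of Theorem 1

Write $\epsilon=1/k$. The world is fixed and $\epsilon$ is small. Constants and $o(1)$ terms may depend on the world, but not on the trajectory.

### 4.1 Invariance of the free space

**Lemma 1.** *Every trajectory starting in $\mathcal F$ remains in a compact subset of $\mathcal F$.*

*Proof.* On $\partial\mathcal X$ the field is a positive multiple of $y-x$, where $y=O(\epsilon)$ belongs to $\mathcal X$. It therefore lies in the tangent cone of $\mathcal X$, so $\mathcal X$ is invariant by Nagumo's theorem (Blanchini, 1999). By convexity,

$$\nabla\beta_i(x)^\top(x-c_i)\ge\beta_i(x)-\beta_i(c_i)>0\quad\text{when }\beta_i(x)\ge0. \tag{4}$$

On $\partial\mathcal O_i$ the field equals $\epsilon f_0\bar\beta_i(x-c_i)$. Hence $\dot\beta_i>0$ on a neighborhood of $\partial\mathcal O_i$. ∎

We may thus divide the field by $\beta$ without changing orbits or their limits. From now on,

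$$\dot x=-x+R(x),\qquad R(x)=\epsilon f_0(x)\sum_i\frac{x-c_i}{\beta_i(x)}. \tag{5}$$

### 4.2 Isolating the obstacles with collars

Set $\delta=\epsilon^{1/3}$ and call $\{0<\beta_i\le\delta\}$ the *collar* of $\mathcal O_i$. Distinct collars are at distance at least some $d>0$ independent of $\epsilon$. A *passage* is a maximal time interval, possibly a single instant, spent in one collar. A *flight* is a maximal interval spent outside all collars. We disregard the constant trajectory $x=0$.

**Lemma 2.** *During a flight, $\frac{d}{dt}|x|\le-\frac12\max\{|x|,|\dot x|\}$, and the direction $x/|x|$ changes by $O(\epsilon^{2/3})$ in total. Every bounded passage is followed by a flight, and the next passage, if there is one, is at a different obstacle.*

*Proof.* Where all $\beta_i\ge\delta$, we have $|R|\le C\epsilon^{2/3}|x|^2$ and $\|DR\|\le C\epsilon^{1/3}|x|$. The first bound gives the stated inequality. It also bounds the speed of $x/|x|$ by $C\epsilon^{2/3}|x|$, whose integral is $O(\epsilon^{2/3})$ because $|x|$ decays exponentially. In the same region,

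$$\ddot\beta_i+\dot\beta_i=\dot x^\top A_i\dot x+\nabla\beta_i^\top DR\,\dot x>0,$$

since the first term is at least a constant times $|x|^2$ and the second is $O(\epsilon^{1/3}|x|^2)$. At the end of a passage at $\mathcal O_i$ we have $\beta_i=\delta$ and $\dot\beta_i\ge0$. The agent therefore leaves the collar, and $e^t\dot\beta_i$ is positive and increasing throughout the ensuing flight. That flight cannot end in the same collar. ∎

In particular, passages do not accumulate in finite time, and an unbounded flight converges to the target.

### 4.3 Sliding around an obstacle

Let $H_i(x)=\nabla\beta_i(x)^\top x$. The *silhouette* $\mathcal S_i=\{x\in\partial\mathcal O_i:H_i(x)=0\}$ consists of the points where rays from the target are tangent to $\mathcal O_i$. A *meridian* is the intersection of $\partial\mathcal O_i$ with a closed half plane bounded by the line $\mathbb Rc_i$. All meridians start at the *pole*, the point of $\partial\mathcal O_i\cap\mathbb Rc_i$ farther from the target.

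An exterior point has two tangents to an ellipse, one on each side of any secant through that point. Thus, along a meridian, $H_i$ is first positive, vanishes once, and is then negative. Define the compact set

$$\mathcal R_i=\{(p,q):\ p,q\text{ lie on a common meridian},\ H_i(p)\ge0,\ H_i(q)=0\}.$$

The next two lemmas say that the agent follows a meridian to the silhouette, and that it almost never gets stuck.

**Lemma 3.** *If a bounded passage at $\mathcal O_i$ follows a flight, its pair of entry and exit points is within $o(1)$ of $\mathcal R_i$.*

*Proof.* See Appendix A.

**Lemma 4.** *The initial conditions whose trajectories have an unbounded passage form a set of Hausdorff dimension at most one.*

*Proof.* See Appendix B.

### 4.4 Convergence below the threshold

The distance to the target need not be monotone during a slide. We only compare its endpoints.

**Lemma 5.** *If $\kappa_i\le\kappa^*(\eta_i)$, then $|q|\le|p|$ for all $(p,q)\in\mathcal R_i$.*

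*Proof.* Write $\kappa,\eta,\lambda$ for $\kappa_i,\eta_i,\lambda(\eta_i)$. Work in the plane of the meridian, and measure lengths and angles with $\|\cdot\|_i$. The section of $\mathcal O_i$ is a disc with some center $o$ and radius $\varrho\le1$. By Pythagoras,

$$\|c_i-o\|_i^2=\eta^2-(1-\varrho^2)\le\eta^2\varrho^2.$$

Measure angles at the target from the ray through $o$, oriented so that $q$ has angle $\alpha\in(0,\pi/2)$. Let $\psi$ be the angle of $p$ and set $\xi=\sin\psi/\sin\alpha$. Then $\xi\varrho$ is the signed distance from $o$ to the line $\mathbb Rp$. The ray through $p$ lies between those through $c_i$ and $q$, so $-\eta\le\xi\le1$.

Put $r=\|p\|_i$ and $t=\|q\|_i=\varrho\cot\alpha$. Since $H_i(p)\ge0$, the point $p$ is the far end of the chord on $\mathbb Rp$. This chord has length $2\varrho\sqrt{1-\xi^2}$, and by the tangent–secant theorem its near end has norm $t^2/r$. Hence

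$$\frac rt-\frac tr=2\tan\alpha\,\sqrt{1-\xi^2}.$$

The angle $\gamma=\alpha-\psi$ between $p$ and $q$ satisfies $\sin\gamma=\sin\alpha\,(\cos\psi-\xi\cos\alpha)$. We bound the last factor in two cases.

- If $\xi\le0$, it is at most $1-\xi\le\sqrt{1-\xi^2}/\lambda$.
- If $\xi\ge0$, it is at most $\sqrt{1-\xi^2}$, because $\cos^2\psi=1-\xi^2+\xi^2\cos^2\alpha$.

As $\lambda\le1$, both cases give

$$\frac rt-\frac tr\ge\frac{2\lambda\sin\gamma}{\cos\alpha}. \tag{6}$$

We now return to Euclidean lengths. Let $a\ge b$ be the semiaxes of the section, so that $a/b\le\kappa$. A $\|\cdot\|_i$-unit vector at angle $\vartheta$ from the major axis has squared Euclidean length $a^2\cos^2\vartheta+b^2\sin^2\vartheta$. For $u=p/r$ and $v=q/t$ this yields

$$|v|^2-|u|^2=(a^2-b^2)\sin(\vartheta_u+\vartheta_v)\sin(\vartheta_u-\vartheta_v),$$

while Cauchy–Schwarz gives $|u||v|\ge ab\,|\sin(\vartheta_u+\vartheta_v)|$. Therefore, by (3) and (6),

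$$\frac{|v|}{|u|}-\frac{|u|}{|v|}\le(\kappa-\kappa^{-1})\sin\gamma\le\frac rt-\frac tr. \tag{7}$$

Since $z\mapsto z-1/z$ is increasing on $(0,\infty)$, we get $t|v|\le r|u|$, which is the claim. ∎

*Proof of Theorem 1(i).* By Lemmas 3 and 5, a bounded passage that follows a flight increases $|x|$ by at most $o(1)$, hence by at most $d/4$. By Lemma 2, a flight between two passages decreases $|x|$ by at least $d/2$. Every trajectory therefore has finitely many passages. Outside the set of Lemma 4, it ends with an unbounded flight and converges to the target. ∎

**Remark 3.** With exact centers, $\sin\alpha=1/\|x_i\|_i$ in (6). The same proof then works under the weaker condition $\kappa_i-\kappa_i^{-1}\le2(1-\|x_i\|_i^{-2})^{-1/2}$. In contrast with (1), the hardest obstacles are the small and distant ones.

### 4.5 Itineraries and traps

Let $\mathcal S=\bigcup_i\mathcal S_i$. For $x\in\mathcal F\cup\mathcal S$, write $x\to q$ if there are an obstacle $\mathcal O_j\not\ni x$ and a pair $(p,q)\in\mathcal R_j$ such that $p\in[0,x]$ and the *drop* $[p,x]$ meets no obstacle interior. Write $x\to0$ if $[0,x]$ meets no obstacle interior; this includes $0\to0$. A sequence of such steps is an *itinerary*. Itineraries depend only on the obstacles and pivots, and are preserved by dilations about the target.

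A step is *regular* if $H_j(p)>0$, the point $p$ is not the pole, and the open segment $(p,x)$ meets no obstacle. Suppose $x$ has a regular step, and let it vary slightly within $\mathcal F$ or within its silhouette. Then its successor is unique and varies smoothly. Indeed, the landing is transversal, the meridian depends smoothly on the landing point, and so does its point of tangency.

A *trap* consists of a compact set $\mathcal K\subset\mathcal F\setminus\{0\}$, a bounded open set $V$ with $0\notin\overline V$, and an integer $N$, with the following property. Every itinerary $y_0\to\dots\to y_N$ with $y_0\in\mathcal K\cup(\overline V\cap\mathcal S)$ has $y_l\in V$ for some $l\ge1$.

**Lemma 6.** *If a world has a trap, then for all large $k$ no trajectory starting in $\mathcal K$ converges to the target. The trap remains a trap in all sufficiently close worlds.*

*Proof.* Suppose convergent trajectories from $\mathcal K$ exist along a sequence $\epsilon\to0$. Each has finitely many passages, all bounded and all preceded by flights. Let $y_0^\epsilon$ be its last exit point in $V$, or its initial point if there is none. Let $y_1^\epsilon,\dots,y_N^\epsilon$ be the next exit points, padded with zeros if necessary. None of these $N$ points lies in $V$.

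Pass to a subsequence along which these points and the intervening entry points converge, and the obstacle indices are constant. By Lemma 2, the flights converge to radial segments that avoid the obstacle interiors, and consecutive indices differ. By Lemma 3, the limit is an itinerary from $\mathcal K\cup(\overline V\cap\mathcal S)$. It avoids the open set $V$ at steps $1,\dots,N$, a contradiction.

The conditions defining $\mathcal R_j$ and the drops are closed under limits of worlds. So itineraries violating the trap property in a sequence of worlds converging to ours would have a subsequential limit violating it in ours. This proves the second claim. ∎

### 4.6 A conveyor that loses no height

Fix $\kappa>\kappa^*(\eta)$. We first work in a plane with coordinates $(\xi,h)$ and imagine the target infinitely far below, so that drops are vertical. Let

$$s=\frac{\kappa^2-1}{\kappa^2+1},\qquad b=\frac{2\kappa}{\kappa^2+1},\qquad E=\Big\{(\xi,h):\ \xi^2+\frac{(h-s\xi)^2}{b^2}\le1\Big\}.$$

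The ellipse $E$ is the image of the unit disc under $L=\begin{pmatrix}1&0\\ s&b\end{pmatrix}$. Since $s^2+b^2=1$, it lies in $[-1,1]^2$. The eigenvalues of $LL^\top$ are $1\pm s$, so its axis ratio is $\kappa$. Give it the pivot $-\eta(1,s)$, whose offset is $\eta$.

The rightmost point of $E$ is $q=(1,s)$, and its upper boundary is $h_+(\xi)=s\xi+b\sqrt{1-\xi^2}$. By (3) we have $s/b>\lambda(\eta)$, which says precisely that $h_+(-\eta)<s$. Fix $\tau\in(-\eta,1)$ with $h_+(\tau)<s$, and put $p=(\tau,h_+(\tau))$. An agent landing at $p$ leaves at the higher point $q$. Let $\sigma^*>0$ be the slope of the chord $[p,q]$.

A *chain* is a sequence of pairwise disjoint, translated and positively scaled copies $E_j$ of $E$ and its pivot, with the following property. After leaving $E_j$, the downward ray from its rightmost point first meets $E_{j+1}$, at an abscissa strictly between those of the pivot and the rightmost point of $E_{j+1}$.

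A finite chain *runs from $\xi_0$ to $\xi_1$* if, in addition:

- coming from above, the line $\xi=\xi_0$ meets the first ellipse before any other, at an abscissa strictly between those of its pivot and its rightmost point;
- the rightmost point of the last ellipse has abscissa $\xi_1$, and its downward ray meets no other ellipse.

Call a slope $\sigma$ *attainable* if every neighborhood of every segment of slope $\sigma$ contains a chain running from the abscissa of its left end to that of its right end. By scaling, it suffices to find such chains within a fixed distance of arbitrarily long segments.

**Lemma 7.** *There is a doubly infinite chain formed by the translates, by multiples of $(3,0)$, of a finite block that begins with $E$. The line $\xi=(1+\tau)/2$ meets no ellipse of this chain other than $E$.*

*Proof.* The translates $E+j(1-\tau,-3)$, $0\le j<N$, lie in disjoint horizontal strips. They form a chain running from $\tau$ to $\tau+N(1-\tau)$. Thus the slope $-3/(1-\tau)$ is attainable.

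Next we improve any attainable slope $\sigma<\sigma^*$. Take

$$\sigma'<T(\sigma):=\frac{(1-\tau)\sigma^*+(2+\tau)\sigma}{3},$$

and set $v=(3,3\sigma')$ and $\zeta=\frac32(T(\sigma)-\sigma')>0$. Let $J$ be the segment from $q-(0,\zeta)$ to $p+v+(0,\zeta)$. Its run is $2+\tau$, and its rise is

$$3\sigma'+2\zeta-(1-\tau)\sigma^*=(2+\tau)\sigma.$$

So $J$ has slope $\sigma$.

We claim that the sets $E+jv$ and $J+jv$, $j\in\mathbb Z$, are pairwise disjoint. Their abscissae fill the intervals $[3j-1,3j+1]$ and $[3j+1,3j+3+\tau]$, respectively, so we need only compare $J$ with $E$ and with $E+v$. At abscissa $1$, the segment lies strictly below $q$, the only point of $E$ there. By concavity of $h_+$, the part of $E$ to the left of $p$ lies on or below the line through $p$ of slope $\sigma^*$. It therefore lies on or below the line through $p$ of slope $\sigma$. Hence $J$ lies strictly above $E+v$, which proves the claim.

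Choose a thin convex neighborhood of $J$ whose translates by $\mathbb Zv$ have disjoint ranges of abscissae and miss all the ellipses $E+jv$. We also require that they miss the line $\xi=(1+\tau)/2$. Inside this neighborhood, choose a chain $\mathcal C$ running from $1$ to $3+\tau$.

The drops within $\mathcal C$ stay in the neighborhood, by convexity. The drop from $q$ lands correctly on the first ellipse of $\mathcal C$, and the drop from its last ellipse lands at $p+v$. Thus

$$\dots,\ E,\ \mathcal C,\ E+v,\ \mathcal C+v,\ \dots \tag{8}$$

is a chain. Its portion from $E$ to $E+Nv$ runs from $\tau$ to $3N+1$ and stays within a fixed distance of a segment of slope $\sigma'$. Therefore $\sigma'$ is attainable.

The map $T$ is continuous and satisfies $\sigma<T(\sigma)<\sigma^*$ for $\sigma<\sigma^*$. It follows that the attainable slopes below $\sigma^*$ have supremum $\sigma^*$. Choose an attainable $\sigma\in(0,\sigma^*)$ and form (8) with $\sigma'=0$. ∎

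### 4.7 Closing the trap

In dimension $n\ge3$ the agent could drift off the side of a planar conveyor. We use balls to prevent this, and also to collect incoming agents. A *stack* is a finite family of balls, with exact centers as pivots, lying in disjoint spherical shells about the target. An itinerary crosses these shells from the outside in, and we record the effect on its direction $x/|x|$.

**Lemma 8.** *Let $e$ be a unit vector.*

*(a) Every neighborhood of a point $te$, $t>0$, contains a stack that sends each direction $u$ near $e$ to a direction $u'$ with $|u'-e|=O(|u-e|^2)$.*

*(b) For every neighborhood $\Omega$ of $e$ in the unit sphere, there is a stack outside any prescribed ball that sends every direction into $\Omega$, along every itinerary.*

*Proof.* See Appendix C.

*Proof of Theorem 1(ii).* We build the world in $\mathbb R^n$ and shrink it into $B$ at the end.

*The ring.* Let $\mathcal B$ be the block of Lemma 7. For a large integer $M$, put the target at $(0,-3M/2\pi)$, and let $\mathcal T$ be the clockwise rotation about it through $2\pi/M$. Take as obstacles the blocks $\mathcal T^j\mathcal B$, $j\in\mathbb Z/M$.

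As $M\to\infty$, the map $\mathcal T$ converges to translation by $(3,0)$ and the direction of the target converges to the downward vertical, both uniformly on bounded sets. For $|j|\le M/2$, the map $\mathcal T^j$ moves the center of $E$ by at least $6|j|/\pi$. So only boundedly many blocks come within any fixed distance of $\mathcal B$. Disjointness and the chain conditions are open conditions, and the landings are transversal. For large $M$ they therefore hold at $\mathcal B$ with radial drops, and by symmetry they hold at every block.

We obtain a cycle of regular steps through all the ellipses. Let $q_0$ be its point on $E$. The ring lies in an annulus whose width is bounded independently of $M$. Hence the last claim of Lemma 7 also provides a *feeding ray*: a radial half line that arrives from infinity, meets no other ellipse, and lands regularly on $E$ with successor $q_0$.

Move the origin to the target and regard the plane as a subspace of $\mathbb R^n$. Extend each ellipse to an ellipsoid whose additional semiaxes are orthogonal to the plane and equal to its minor semiaxis. Axis ratios and offsets are unchanged. The ellipsoids project onto the ellipses, so they are disjoint, and all the steps above remain regular.

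*Stabilizing the ring.* The open drops of the cycle and the feeding ray are distinct components of the intersections of rays with the complement of the obstacles. They are therefore disjoint. Near an interior point of one drop, insert a stack from Lemma 8(a) that misses the existing obstacles, the other drops and the feeding ray.

All other steps near the cycle are smooth. Thus every itinerary from a silhouette point $y$ near $q_0$ returns, within a bounded number of steps, to a point $y'$ with $|y'-q_0|\le C|y-q_0|^2$. For a small open ball $V$ about $q_0$, every itinerary from $\overline V\cap\mathcal S$ therefore returns to $V$.

*Feeding the ring.* By regularity, the direction of the feeding ray has a neighborhood $\Omega$ such that every drop from beyond the ring with direction in $\Omega$ leads into $V$. Add a stack from Lemma 8(b) beyond all previous obstacles, and let $\mathcal K$ be a sphere about the target that encloses everything. Every itinerary from $\mathcal K$ reaches $V$ within a bounded number of steps, so we have a trap.

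Dilate the construction so that $\mathcal K=\partial B$. A trajectory from $\mathcal X\setminus B$ that converged to the target would cross $\mathcal K$, which Lemma 6 forbids for large $k$. The same lemma gives persistence under perturbation. ∎

To verify Remark 1, note that balls satisfy (1) when $Q=I$, and that $|x_i|/\ell_i\to\infty$ uniformly over the ellipsoids of the ring as $M\to\infty$.

## 5 Worlds with Few Obstacles

This section proves Theorem 2.

### 5.1 Two Obstacles

With one obstacle, Lemma 2 allows at most one passage. With two, separate them strictly by a hyperplane that misses the target. After relabeling, there is a linear functional $\ell$ with $\ell<1$ on $\mathcal O_1$ and $\ell>1$ on $\mathcal O_2$. On $\{\ell=1\}$, equation (5) gives $\dot\ell=-1+O(\epsilon)<0$. Hence no passage at $\mathcal O_2$ follows one at $\mathcal O_1$. By Lemma 2 there are at most two passages, and Lemma 4 completes the argument.

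### 5.2 Three Obstacles

The example is modeled on the familiar cyclic overlap of three rods (see Chazelle et al., 1992). The centers are placed so that the cycle attracts in every dimension. Let $e_1,e_2,e_3$ be orthonormal, with indices modulo 3, and set

$$x_i=3e_i-4e_{i+1},\qquad q_i=2e_{i+1},$$

$$\mathcal O_i=\{x_i+t(q_i-x_i)+\nu y:\ y\perp e_i,\ t^2+|y|^2\le1\}.$$

As $\nu\to0$, the ellipsoid $\mathcal O_i$ shrinks to a segment of the line through $e_i$ and $2e_{i+1}$. This line lies in $\Pi_i=\operatorname{span}(e_i,e_{i+1})$. The three lines miss the origin. They also miss each other, since they cross the common axes of these planes at different points. So for small $\nu>0$ the obstacles are disjoint and miss the target.

On $\mathcal O_i$ we have $e_i^\top x=3(1-t)\ge0$, with equality only at $q_i$. Thus $q_i\in\mathcal S_i$. The drop from $q_{i-1}=2e_i$ misses $\mathcal O_{i+1}$ for small $\nu$. It lands transversally on $\mathcal O_i$, because $e_i\in\operatorname{int}\mathcal O_i$, and off the line $\mathbb Rx_i$. The identity

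$$q_i=\tfrac34q_{i-1}-\tfrac12x_i$$

places $q_i$ on the meridian of the landing point. Hence $q_{i-1}\to q_i$ is a regular step.

Near $q_{i-1}$, the successor map $P_i:\mathcal S_{i-1}\to\mathcal S_i$ has the form $P_i(y)=a(y)y+b(y)x_i$, with $a,b$ smooth and $a(q_{i-1})=\frac34$. Its derivative at $q_{i-1}$ therefore satisfies $DP_i\,v\in\frac34v+\Pi_i$.

On $\partial\mathcal O_i$ we have $H_i(x)=r_i^2+x_i^\top A_i(x-x_i)$. So $\mathcal S_i$ is a transversal hyperplane section of $\partial\mathcal O_i$, and its normal space at $q_i$ is spanned by $A_ix_i$ and $A_i(q_i-x_i)$. By symmetry $A_i$ preserves $\Pi_i$, so this normal space is $\Pi_i$. It follows that $DP_i\,v$ is $\frac34$ times the orthogonal projection of $v$ onto $\Pi_i^\perp$.

The return map thus has derivative of norm at most $27/64$ at $q_3$. A small open ball $V$ about $q_3$, together with a small enough closed ball $\mathcal K$ about $\frac32e_3$, forms a trap. Dilate the world into $\mathcal X$ and apply Lemma 6. ∎

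## 6 Conclusions

The curvature correction extends the sphere world guarantee to all ellipsoids of axis ratio at most $1+\sqrt2$, and to no larger ratio. Errors in the estimated centers reduce this range in an exactly known way. For example, axis ratio $2$ tolerates offsets up to $7/25$, and axis ratio $\sqrt3$ tolerates offsets up to $1/2$. Only balls tolerate every interior pivot.

Several questions remain. We have not estimated how large $k$ must be. Our traps near the threshold use many scales, and we do not know how the least number of obstacles in a trap grows as $\kappa\downarrow\kappa^*(\eta)$. Finally, Theorem 2 leaves open the least number of ellipses that can trap the agent in the plane.

## Appendix A. Proof of Lemma 3

Write $c=c_i$ and $H=H_i$, and use polar coordinates about the pivot:

$$x=c+\rho u,\qquad u=\cos\theta\,\frac c{|c|}+\sin\theta\,\omega,\qquad\omega\perp c,\quad|\omega|=1.$$

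Meridians have constant $\omega$, and the pole has $\theta=0$. In the collar, $\rho$ is bounded above and away from zero, and (5) reads

$$\dot x=-c+\Big(\frac{\epsilon f_0}{\beta_i}-1\Big)(x-c)+\epsilon G(x),$$

where $G$ is smooth near $\mathcal O_i$ and independent of $\epsilon$. The singular term is parallel to $u$, so

$$\rho\,\dot u=(I-uu^\top)(-c+\epsilon G). \tag{9}$$

Thus $u$ has bounded speed. Wherever $\sin\theta\ne0$,

$$\rho\,\dot\theta=|c|\sin\theta+O(\epsilon),\qquad \sin\theta\,|\dot\omega|=O(\epsilon). \tag{10}$$

Moreover,

$$\dot\beta_i=-H+\frac{\epsilon f_0}{\beta_i}\nabla\beta_i^\top(x-c)+\epsilon\nabla\beta_i^\top G. \tag{11}$$

By (4), we have $\dot\beta_i\ge-H-O(\epsilon)$ throughout the collar. On its outer boundary, $\dot\beta_i=-H+o(1)$.

Take passages with $\epsilon\to0$ whose entry and exit points converge to $p$ and $q$. By compactness it suffices to show that $(p,q)\in\mathcal R_i$. Since $\dot\beta_i\le0$ at entry and $\dot\beta_i\ge0$ at exit, we have $H(p)\ge0\ge H(q)$.

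Let $\tilde H(t)$ be the value of $H$ at the point of $\partial\mathcal O_i$ with direction $u(t)$. Then $\tilde H=H(x)+O(\delta)$, and $\tilde H$ has a Lipschitz constant $\Lambda$ independent of $\epsilon$. Suppose it reaches $-2a$ for a fixed $a>0$. It starts above $-a$, so it has just spent time at least $a/\Lambda$ at or below $-a$. During that time $\dot\beta_i\ge a/2$. This forces $\delta\ge a^2/(2\Lambda)$, which is false for small $\epsilon$.

Therefore $H\ge-o(1)$ throughout the passage. It follows that $H(q)=0$. Since $H<0$ near $\theta=\pi$, it also follows that $\theta$ stays below a fixed $\theta_1<\pi$.

If $p$ is the pole, it lies on every meridian and we are done. Otherwise (10) shows that $\theta$ increases at a rate bounded below and remains in $[\theta(p)/2,\theta_1]$. The passage then lasts a bounded time, and $\omega$ changes by $O(\epsilon)$. So $p$ and $q$ lie on a common meridian. ∎

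## Appendix B. Proof of Lemma 4

We keep the notation of Appendix A and use the cone argument familiar from stable manifold theory. Fix a small $\theta_0>0$. For small $\epsilon$, equations (10) and (11) give positive lower bounds for $\dot\theta$ when $\theta_0\le\theta\le\pi-\theta_0$, and for $\dot\beta_i$ when $\theta\ge\pi-\theta_0$. An unbounded passage must therefore stay in $\{\theta<\theta_0\}$.

In that region use the coordinates $y=\sin\theta\,\omega\in c^\perp$ and $z=\beta_i/\epsilon$, and let a prime denote $\rho\,d/dt$. Equations (9) and (11) become

$$y'=|c|\sqrt{1-|y|^2}\;y+\epsilon\,a(y,\epsilon z),\qquad \epsilon z'=-b(y,\epsilon z)+\frac{\phi(y,\epsilon z)}z.$$

The functions $a,b,\phi$ have $C^1$ bounds independent of $\epsilon$, and $b,\phi$ have uniform positive lower bounds. Hence, during an unbounded passage, $z$ eventually enters and remains in an interval $[z_0,z_1]\subset(0,\infty)$ independent of $\epsilon$.

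Let $Z$ be the set of points whose forward orbits stay in the convex box $\{|y|\le\sin\theta_0\}\times[z_0,z_1]$. On this box, the derivative of $y\mapsto\sqrt{1-|y|^2}\,y$ is close to the identity, and the $z$-derivative of $-b+\phi/z$ is $-\phi/z^2+O(\epsilon)$. The difference of two orbits in $Z$ therefore satisfies

$$\Delta y^\top\Delta y'\ge\mu|\Delta y|^2-C\epsilon|\Delta y||\Delta z|,\qquad \epsilon\,\Delta z\,\Delta z'\le-\mu|\Delta z|^2+C|\Delta y||\Delta z|,$$

with $\mu,C>0$ independent of $\epsilon$. For $W=|\Delta y|^2-\epsilon^2|\Delta z|^2$ and small $\epsilon$, we obtain

$$\tfrac12W'\ge\mu|\Delta y|^2+\epsilon\mu|\Delta z|^2-2C\epsilon|\Delta y||\Delta z|\ge\tfrac\mu2|\Delta y|^2\ge\tfrac\mu2W.$$

Since $W$ is bounded, it is never positive. Thus $|\Delta y|\le\epsilon|\Delta z|$ on $Z$, so $Z$ is a Lipschitz graph over a subset of $[z_0,z_1]$ and has dimension at most one.

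Every initial condition with an unbounded passage at $\mathcal O_i$ is carried into $Z$ by the flow at some integer time. These countably many flow maps are diffeomorphisms onto their images, which proves the lemma. ∎

## Appendix C. Proof of Lemma 8

For a unit vector $a$ and $0<\alpha\le\pi/2$, define a relation $\Gamma_{a,\alpha}$ on the unit sphere by

$$\cos\vartheta\,a+\sin\vartheta\,\omega\ \longmapsto\ \cos\vartheta'\,a+\sin\vartheta'\,\omega,\qquad\vartheta'=\max\{\vartheta,\alpha\},$$

for $\vartheta\in[0,\pi]$ and unit $\omega\perp a$. It is single valued except at $a$, and its graph is closed jointly in $\alpha$ and the two directions. For $\alpha<\pi/2$ and $t>0$, the ball with center $ta$ and radius $t\sin\alpha$ acts on directions by $\Gamma_{a,\alpha}$. Grazing the ball leaves the direction unchanged, whether or not it is counted as a step. A stack acts by the composition of these relations. Complete $e$ to an orthonormal basis $e_1,\dots,e_{n-1},e$.

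(a) Use the $2(n-1)$ axes $a=\cos\alpha\,e\pm\sin\alpha\,e_j$. Place the centers at distinct distances close to $t$, and take $\alpha$ so small that the balls form a stack in the given neighborhood.

Describe a direction near $e$ by its component $y$ orthogonal to $e$. The corresponding relation replaces $\alpha-\vartheta$ by $\min\{\alpha-\vartheta,0\}$ and fixes $\omega$. To first order at $e$, the coordinate $\alpha-\vartheta$ equals $\pm y_j$, and $\omega$ records the other components of $y$. So the relation equals the nearest point projection onto $\{\pm y_j\le0\}$, up to an error $O(|y|^2)$. These projections are 1-Lipschitz and their composition is zero. The stack therefore sends $y$ to $O(|y|^2)$.

(b) First take $\alpha=\pi/2$. Then $\Gamma_{a,\pi/2}$ sends $u\ne a$ to the normalization of $u-\max\{0,a^\top u\}\,a$, and sends $a$ to its equator. Write $u_j=e_j^\top u$ and $u_e=e^\top u$. The axis $a=-e$ sends the whole sphere into $\{u_e\ge0\}$. For each $j=1,\dots,n-1$, now apply in order the four axes

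$$\frac{e_j-e}{\sqrt2},\qquad e_j,\qquad\frac{-e_j-e}{\sqrt2},\qquad-e_j.$$

The inequality $u_e\ge0$ is preserved, and the successive images satisfy

$$u_j\le u_e,\qquad u_j\le0,\qquad 0\le-u_j\le u_e,\qquad u_j=0.$$

None of these four axes belongs to the set to which it is applied, so the maps are single valued there. The other coordinates are only rescaled, so those already zero remain zero. The full composition therefore sends the sphere to $\{e\}$.

By compactness and the closed graph property, the same composition sends the sphere into $\Omega$ when $\alpha<\pi/2$ is close enough to $\pi/2$. Realize these $4n-3$ relations by balls in disjoint shells beyond the prescribed ball, with the first relation outermost. ∎
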